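\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ii}{\mathrm i}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
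\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\textbf{Testing for point-impact effects at unknown locations in spatial semi-functional regression: a chi-square test that attains the exact detection boundary}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test for point-impact effects in a spatial regression model with an unknown functional slope and an unknown spatial trend. The existing central limit theorem for this problem assumes that the impact locations are estimated consistently under the null hypothesis, where they are not identified. We remove this assumption. For a filtered score, we prove a central limit theorem that allows the locations and their number to be chosen by an arbitrary rule from all but a vanishing fraction of the sites. The resulting chi-square test has asymptotically exact level, uniformly over Sobolev balls of slopes, under polynomial mixing and eight error moments. We then determine the minimax detection boundary, including its constant, and give a selection rule with which the test attains it. The rule does not use the radius of the ball, the covariance of the curves or the spatial correlation of the errors. The lower bound is proved for Gaussian errors. We also show that root-$N$ alternatives cannot be detected, even at a known location.
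\end{abstract}

\noindent\textbf{Keywords:} Points of impact, Mixing random fields, Data-dependent locations, Minimax testing, Exact constant.

\section{Introduction}

Functional linear regression explains a scalar response by a weighted integral of a random curve \citep{ramsay}. When the curves are recorded at geographical sites, neighbouring observations are dependent and the response may carry a spatial trend. Testing and estimation in this setting are studied by \citet{bouka4} and \citet{bouka5}.

Point-impact models let a few individual values of the curve act on the response. \citet{mckeague} estimate a single impact location. \citet{kneip} include an integral term and, for independent Gaussian data, estimate consistently the number and the locations of impacts of fixed size. See also \citet{poss}, \citet{liebl} and, for tests with independent data, \citet{shirvani}. \citet{source} introduced the spatial model
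\begin{equation}\label{eq:model}
Y_i=\langle\Psi,X_i\rangle+\sum_{\ell=1}^A\eta_\ell X_i(\tau_\ell)+r(s_i)+\xi_i,\qquad i\in\cI_n,
\end{equation}
on a rectangular lattice $\cI_n\subset\Z^d$ with $N$ sites. The slope $\Psi\in L^2[0,1]$, the trend $r$ and the locations $\tau_\ell$ are unknown, and the problem is to test
\[
H_0:\eta=0\qquad\text{against}\qquad H_1:\eta\neq0 .
\]

Their main result, Theorem~3.2, states that a residualized score at estimated locations is asymptotically normal under $H_0$. Given a consistent long-run covariance estimator, they deduce a chi-square test that is consistent against fixed alternatives. The theorem rests on their Assumption~3.6, by which $A$ and $\tau$ are estimated consistently, and at a fast rate. Under $H_0$, however, the law of the data does not depend on $\tau$, as in the problem of \citet{davies}. The assumption thus asks the estimated locations to settle at fixed points when there is nothing to find. \citet{source} leave a fully data-driven theory open, and they do not determine how small a detectable impact can be.

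This paper addresses both questions. Theorem~\ref{thm:clt} is a central limit theorem under $H_0$ that requires no convergence of the selected locations or of their number. It is uniform in $\Psi$ and $r$, allows any bounded trend, and comes with an explicit covariance estimator. Theorem~\ref{thm:sharp} shows that, with a suitable selection rule, the resulting test is minimax optimal, including the constant. For example, for Brownian curves, white Gaussian errors of variance $\sigma^2$ and $\|\Psi\|_{L^2}\le R$, the boundary is
\[
2\sqrt{R\sigma}\,\Big(\frac{\log N}{N}\Big)^{1/4}.
\]
The general formula \eqref{eq:rho} covers every Sobolev order of the slope and curves of any finite smoothness, and it gives the exact effect of spatial dependence. We know of no earlier detection boundary for model \eqref{eq:model}, even for independent data. Our score differs from that of \citet{source} and does not work at the root-$N$ scale. Proposition~\ref{prop:rootN} shows that no uniformly valid test does.

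Several ingredients are borrowed. Differencing the curve to isolate an impact is due to \citet{kneip}, and higher-order differences are suggested by \citet{poss}. Selecting and testing on separate data goes back to \citet{cox}; see also \citet{wasserman}. The block covariance estimator follows \citet{carlstein}. The link between exact constants and optimal recovery comes from \citet{donoho}, \citet{tsybakov}, \citet{lepski} and \citet{dumbgen}, and the lower bound uses the truncated second moment method \citep{ingster}. The point specific to this paper is that sample splitting costs nothing to first order. Searching for a location costs a logarithmic factor and confirming it does not. Confirmation can therefore use a vanishing fraction of the sites, at a bandwidth so small that the slope causes no bias.

Section~\ref{sec:method} constructs the test. Section~\ref{sec:main} contains the assumptions and results, Section~\ref{sec:example} an example, and Section~\ref{sec:conclusion} concluding comments. All proofs are in Appendix~\ref{sec:proofs}.

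\section{Estimation and testing methodology}\label{sec:method}

\subsection{Lattice and functional notation}

Let $\cI_n=\prod_{k=1}^d\{1,\dots,n_k\}$ and $s_i=(i_k/(n_k+1))_{k\le d}$, with $d\ge1$. Limits are taken as $N\to\infty$ with the ratios $n_j/n_k$ bounded. Distances on $\Z^d$ refer to the supremum norm $|\cdot|$. Impacts are sought in a compact interval $\cT\subset(0,1)$ of positive length. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\wt f(\omega)=\int e^{-\ii\omega u}f(u)\,du$ for the Fourier transform, with the same notation for measures.

For $\beta\ge0$ and $R>0$, let $\cW(\beta,R)$ consist of the restrictions to $[0,1]$ of the real functions $\Psi$ on $\R$ with
\[
\frac1{2\pi}\int(1+\omega^2)^\beta|\wt\Psi(\omega)|^2d\omega\le R^2 .
\]
For $\beta=0$ this is a ball of $L^2[0,1]$, so no smoothness is imposed. The regularity of the curves is measured by an index $\kappa>0$, defined in Assumption~\ref{as:X} and equal to $1$ for Brownian motion. Put
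\[
a=2\beta+1+\kappa,\qquad \gamma=(2\beta+1)/a\in(0,1),
\]
and fix an even integer $m\ge\beta+\kappa+1$.

\begin{definition}[Filtered curve]
A \emph{filter} is a nonzero, even, compactly supported finite signed measure $\mu$ on $\R$ that annihilates the polynomials of degree less than $m$. For $t\in\cT$ and small $h>0$, put
\[
U_i^{\mu,h}(t)=h^{-\kappa/2}\int X_i(t+hu)\,\mu(du).
\]
\end{definition}

Let $\nu$ be the central difference of order $m$, with $\wt\nu(z)=(1-\cos z)^{m/2}$. Let $\mu_1,\mu_2,\dots$ enumerate the filters made of finitely many rational masses at rational points.

Choose integers $L\to\infty$ with $L=(\log N)^{o(1)}$. From one end of the lattice, cut $2(L+1)$ consecutive slabs of thickness $n_0=\lfloor n_1/L^2\rfloor$ in the first coordinate. The remaining rectangle $\cB_*$ has $N(1-o(1))$ sites. Discard the slab next to $\cB_*$ and every second slab after it. The other slabs $\cB_0,\dots,\cB_L$ have $M\sim N/L^2$ sites each. Let $\cF_j$ be generated by the pairs $(X_i,\xi_i)$ with $i\in\cB_*\cup\cB_0\cup\dots\cup\cB_j$.

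We use two bandwidths and a grid:
\begin{equation}\label{eq:bw}
b\asymp N^{-1/a},\qquad h\asymp(\log N/N)^{1/a},\qquad \cG=\cT\cap(b/L)\Z .
\end{equation}
The bandwidths are deterministic, except in Corollary~\ref{cor:adapt}.

\subsection{Population identification}

If $X$ is mean-square continuous, then $X(\tau)$ is a mean-square limit of local averages of $X$. Its residual after linear prediction from the whole curve is therefore zero, and so is the Schur complement $\Lambda_\tau$ of \citet{source}. We identify impacts through their scale instead. By Lemma~\ref{lem:cov} below, an impact $\eta$ at $t$ contributes a term of order $\eta b^{\kappa/2}$ to $\E[U_i^{\nu,b}(t)Y_i]$. The slope contributes only $O(b^{\kappa/2}b^{\beta+1/2})$, and the trend contributes nothing.

\subsection{Regularized estimation of the nuisance components}

The following estimators serve only to select locations. Let $1\le J,q\le L$. Let $\wh\Psi_J$ minimize
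\[
\frac1{|\cB_*|}\sum_{i\in\cB_*}(Y_i-\langle\psi,X_i\rangle)^2+\frac1J\|\psi\|_{L^2}^2
\]
over the polynomials $\psi$ of degree at most $J$. Divide $[0,1]^d$ into $J^d$ equal cubes. On each cube let $\wh r_J$ be the mean of the $Y_i$, $i\in\cB_*$, with $s_i$ in that cube, or $0$ if there are none. Put $\wh\xi_i=Y_i-\langle\wh\Psi_J,X_i\rangle-\wh r_J(s_i)$.

Let $\cB'$ consist of the $N'\sim N$ sites at distance more than $L$ from $\Z^d\setminus\cB_*$. Define
\[
W_i^{J,q}=\sum_{|k|\le q}\wh w_k\,\wh\xi_{i+k},\qquad i\in\cB',
\]
where $\wh w$ minimizes $\sum_{i\in\cB'}(W_i^{J,q})^2$ subject to $\wh w_0=1$. Ties are broken by a fixed rule throughout.

\subsection{Filtered score and selection of the locations}

The score of slab $j$ and its mean are
\[
K_j(t)=\frac1{\sqrt M}\sum_{i\in\cB_j}U_i^{\nu,b}(t)Y_i,\qquad K(t)=\E K_j(t).
\]
Under our assumptions $K(t)$ depends neither on $j$ nor on $r$.

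\begin{definition}[Admissible rule]
Fix $\bar A\ge1$. An \emph{admissible rule} is any measurable function of the data in $\cB_*\cup\cB_0$ that returns a number $\wh A\in\{1,\dots,\bar A\}$ and points $\wh\tau_1,\dots,\wh\tau_{\wh A}\in\cG$ at mutual distances at least $Lb$.
\end{definition}

Any location estimator computed on $\cB_*\cup\cB_0$ becomes admissible after rounding to the grid and deleting surplus or near-duplicate points. For optimal power we use the following rule. For each $(j,J,q)\in\{1,\dots,L\}^3$, form the scan
\begin{equation}\label{eq:scan}
S(t)=\frac1{\sqrt{N'}}\sum_{i\in\cB'}U_i^{\mu_j,h}(t)W_i^{J,q},\qquad t\in\cG,
\end{equation}
skipping filters whose rescaled support leaves $[0,1]$. Add one \emph{raw scan}, with $\nu$ and $Y_i$ in place of $\mu_j$ and $W_i^{J,q}$. Divide $\cT$ into $L$ equal cells. For each scan and each cell, keep the $\lceil\log N\rceil$ grid points with the largest $|S(t)|$. Let $\cC$ be the set of all points kept. A \emph{screening rule} is an admissible rule in which $\wh\tau_1$ maximizes $|K_0(t)|$ over $\cC$. The other locations, if any, are arbitrary.

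\subsection{Test statistic}

With $\mathbf K_j=(K_j(\wh\tau_1),\dots,K_j(\wh\tau_{\wh A}))^\top$, define
\[
\wh K_n=\frac1L\sum_{j=1}^L\mathbf K_j,\qquad
\wh\Omega_n=\frac1L\sum_{j=1}^L(\mathbf K_j-\wh K_n)(\mathbf K_j-\wh K_n)^\top,\qquad
D_n=L\,\wh K_n^\top\wh\Omega_n^{-1}\wh K_n .
\]
We set $D_n=\infty$ if $\wh\Omega_n$ is singular. The test rejects when $D_n>\chi^2_{\wh A,1-\alpha}$, where $0<\alpha<1$.

The factors $b^{-\kappa/2}$ and $h^{-\kappa/2}$ affect neither the selection nor $D_n$. Given $m$, the index $\kappa$ therefore enters only through \eqref{eq:bw}. To avoid using it, fix $t^\circ\in\cT$ and put
\[
\wh V(x)=\frac1{|\cB_*|}\sum_{i\in\cB_*}\Big(\int X_i(t^\circ+xu)\,\nu(du)\Big)^2 .
\]
With $x$ ranging over the powers of $2$ in $[1/N,1/\log N]$, let
\begin{equation}\label{eq:bwhat}
\wh b=\max\{x:Nx^{2\beta+1}\wh V(x)\le1\},\qquad
\wh h=\max\{x:Nx^{2\beta+1}\wh V(x)\le\log N\},
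\end{equation}
taking the smallest $x$ if a set is empty.

\section{Assumptions and main results}\label{sec:main}

\subsection{Assumptions}

The law of the field $(X_i,\xi_i)$ is fixed. Uniformity always refers to $(\Psi,r,A,\eta,\tau)$.

\begin{assumption}[Spatial mixing]\label{as:mix}
The field $(X_i,\xi_i)_{i\in\Z^d}$ is strictly stationary. For some $\theta>8d$, the strong mixing coefficient between its restrictions to disjoint finite sets $Q,Q'$ is at most $C\min(|Q|,|Q'|)\operatorname{dist}(Q,Q')^{-\theta}$.
\end{assumption}

\begin{assumption}[Errors]\label{as:err}
Let $\mathcal X=\sigma(X_i:i\in\Z^d)$. Then $\E(\xi_i\mid\mathcal X)=0$ and $\E\xi_i^8<\infty$. For some $\sigma_0>0$, the conditional covariance matrix given $\mathcal X$ of any finite family of errors is at least $\sigma_0^2I$.
\end{assumption}

\begin{assumption}[Functional covariate]\label{as:X}
The curves are centered and continuous, with continuous covariance function. For each $p<\infty$ we have $\|\int X_0\,d\mu\|_p\le C_p\|\int X_0\,d\mu\|_2$ for all finite signed measures $\mu$ on $[0,1]$. For $x$ in a fixed neighbourhood of $\cT$, $v\in[0,1]$ and $k\in\Z^d$,
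\[
\E[X_0(x)X_k(v)]=P_k(x,x-v)+\Gamma_k(x,v).
\]
Here $\partial_x^m\Gamma_k$ is bounded uniformly in $(k,x,v)$, and $P_k(x,\cdot)$ is continuous and vanishes outside $[x-1,x]$. Its Fourier transform satisfies
\[
|\partial_x^j\wt P_k(x,\omega)|\le \bar c_k(1+\omega^2)^{-(1+\kappa)/2}\quad(0\le j\le m),\qquad
\lim_{|\omega|\to\infty}|\omega|^{1+\kappa}\wt P_k(x,\omega)=c_k(x),
\]
where $\sum_k\bar c_k<\infty$, the limit is uniform in $x$, and $c_0>0$.
\end{assumption}

The last assumption is not needed for the null distribution.

\begin{assumption}[Homoscedasticity]\label{as:hom}
$\E(\xi_i\xi_j\mid\mathcal X)=\E(\xi_i\xi_j)$ for all $i,j$.
\end{assumption}

\begin{remark}
The moment condition in Assumption~\ref{as:X} holds for Gaussian curves. The rest describes the singularity of the covariance on the diagonal. For a separable covariance with summable spatial correlations, take for $P_k$ the singular part times a smooth cutoff in $x-v$. This gives $\kappa=1$ for Brownian and Ornstein--Uhlenbeck curves, twice the Hurst index for fractional Brownian motion, and twice the smoothness index for Mat\'ern curves. Some local condition is needed, since $H_0$ and $H_1$ cannot be distinguished for finite-dimensional curves \citep[Section~2]{kneip}.
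\end{remark}

\begin{remark}
The eight moments and the exponent $8d$ are those of \citet{source}, but the two sets of assumptions are not nested. We add Assumption~\ref{as:X}, use conditional exogeneity, and impose mixing in the form of \citet{tran}. We drop their conditions on the estimated locations, the boundedness of the curves and, under $H_0$, the smoothness of $r$.
\end{remark}

\subsection{Covariances of the filtered curves}

For a filter $\mu$, let $g_\mu$ be the function with Fourier transform $\wt\mu(z)|z|^{-1-\kappa}$. It is continuous and vanishes at infinity. Put
\[
v_\mu^2=\frac1{2\pi}\int\frac{\wt\mu(z)^2}{|z|^{1+\kappa}}\,dz=g_{\mu*\mu}(0),\qquad
B_\mu^2=\frac1{2\pi}\int\frac{\wt\mu(z)^2}{|z|^{2+2\kappa+2\beta}}\,dz .
\]
Note that $g_\nu(0)>0$.

\begin{lemma}[Local covariances]\label{lem:cov}
Let Assumption~\ref{as:X} hold. Fix a filter $\mu$ and a lag $k$, write $U=U^{\mu,h}$, and let $h\to0$ at any rate. The following hold uniformly in $t,t'\in\cT$, $v\in[0,1]$ and $\Psi\in\cW(\beta,R)$.
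\begin{itemize}
\item[(i)] $\E[U_0(t)X_k(v)]=h^{\kappa/2}\{c_k(t)g_\mu((t-v)/h)+o(1)\}$.
\item[(ii)] $\E[U_0(t)\langle\Psi,X_k\rangle]=h^{a/2}\{c_k(t)F(t)+o(1)\}$, where $F=F_{\Psi,\mu,h}$ satisfies $|F|\le RB_\mu$ and $\sum_{t\in y\Z}F(t)^2\le C(1+h/y)$ for all $y>0$. For a fixed polynomial $\Psi$, the left side is $o(h^{a/2})$.
\item[(iii)] $\E[U_0(t)U_k(t')]=c_k(t)g_{\mu*\mu}((t-t')/h)+o(1)$. Moreover $\int_\cT(\E[U_0(t)U_k(t')])^2dt'\le Ch$, with $C$ independent of $k$.
\end{itemize}
\end{lemma}

By (iii) and stationarity, $k\mapsto c_k(t)$ is even and nonnegative definite. Define
\[
f_X(t,y)=\sum_kc_k(t)e^{-\ii k\cdot y},\qquad f_\xi(y)=\sum_k\E(\xi_0\xi_k)e^{-\ii k\cdot y}.
\]
Both series converge absolutely, $f_X\ge0$ and $f_\xi\ge\sigma_0^2$. The \emph{spatial information}
\[
\Theta(t)=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{f_X(t,y)}{f_\xi(y)}\,dy
\]
is continuous and positive on $\cT$. The detection boundary will be
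\begin{equation}\label{eq:rho}
\rho_n(t)=\sqrt{a\sin(\pi\gamma)}\,\Big(\frac{R^2}{1-\gamma}\Big)^{(1-\gamma)/2}
\Big(\frac{2\log N}{(2\beta+1)N\Theta(t)}\Big)^{\gamma/2}.
\end{equation}

\subsection{Accuracy of the screening step}

Fix $C_0>0$, an integer $A_0\ge1$, a nonempty compact set $\mathcal R\subset C([0,1]^d)$ of functions bounded by $C_0$, and numbers $\delta_n$ with $\delta_n(N/\log N)^{1/a}\to\infty$. The test uses none of these, nor $R$. Let $\cH_0$ be the set of parameters with $\eta=0$, $\Psi\in\cW(\beta,R)$ and $\sup|r|\le C_0$. Let $\cH_{1,n}(c)$ be the set of parameters with $\Psi\in\cW(\beta,R)$, $r\in\mathcal R$, $1\le A\le A_0$ and
\[
\tau_\ell\in\cT,\qquad \min_{\ell\ne\ell'}|\tau_\ell-\tau_{\ell'}|\ge\delta_n,\qquad
\max_\ell|\eta_\ell|\le C_0,\qquad \max_\ell\frac{|\eta_\ell|}{\rho_n(\tau_\ell)}\ge c .
\]

\begin{lemma}[Screening]\label{lem:screen}
Under Assumptions~\ref{as:mix}--\ref{as:hom}, for every $c>1$,
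\[
\inf_{\cH_{1,n}(c)}\Pp\Big(\max_{t\in\cC}|K(t)|\ge(\log N)^{\gamma/3}\Big)\to1 .
\]
\end{lemma}

\subsection{Main asymptotic results}

\begin{theorem}[Central limit theorem at arbitrarily selected locations]\label{thm:clt}
Let Assumptions~\ref{as:mix}--\ref{as:X} hold. Take any sequence of parameters in $\cH_0$ and any sequence of admissible rules. Let $E_n\in\cF_0$ be events on which $\wh A$ equals a fixed number $A'$, with $\liminf\Pp(E_n)>0$. Then, conditionally on $E_n$,
\[
\sqrt L\,\wh\Omega_n^{-1/2}\wh K_n\xrightarrow{\mathcal D}\mathcal N_{A'}(0,I).
\]
\end{theorem}

\begin{corollary}[Uniform level]\label{cor:level}
Under Assumptions~\ref{as:mix}--\ref{as:X}, for any admissible rules,
\[
\sup_{\cH_0}\big|\Pp\big(D_n>\chi^2_{\wh A,1-\alpha}\big)-\alpha\big|\to0 .
\]
\end{corollary}

\begin{theorem}[Exact detection boundary]\label{thm:sharp}
Let Assumptions~\ref{as:mix}--\ref{as:hom} hold.
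\begin{itemize}
\item[(i)] If $c>1$ and a screening rule is used, then
\[
\inf_{\cH_{1,n}(c)}\Pp\big(D_n>\chi^2_{\wh A,1-\alpha}\big)\to1 .
\]
\item[(ii)] Let $0<c<1$, and let the error field be Gaussian and independent of the curves. Let $\E_0$ refer to $\eta=0$, $\Psi=0$ and a fixed $r\in\mathcal R$. Then every sequence of tests $\phi_n$ satisfies
\[
\inf_{\cH_{1,n}(c)}\E\phi_n\le\E_0\phi_n+o(1).
\]
\end{itemize}
\end{theorem}

\begin{corollary}[Unknown regularity of the curves]\label{cor:adapt}
Corollary~\ref{cor:level} and Theorem~\ref{thm:sharp}(i) remain true with the bandwidths \eqref{eq:bwhat}. The test then needs only $\beta$ and an upper bound on $\kappa$.
\end{corollary}

\begin{proposition}[No detection at the root-$N$ scale]\label{prop:rootN}
Under the distributional assumptions of Theorem~\ref{thm:sharp}(ii), fix $\tau\in\cT$, $r\in\mathcal R$ and $\Psi\in\cW(\beta,R')$ with $R'<R$. If $\limsup_n\sup_{\cH_0}\E\phi_n\le\alpha$, then the power of $\phi_n$ against a single impact $\eta_n=o(N^{-\gamma/2})$ at $\tau$ is at most $\alpha+o(1)$. This includes $\eta_n=O(N^{-1/2})$.
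\end{proposition}

\begin{remark}
The tests in Theorem~\ref{thm:sharp}(ii) may use $R$ and the law of $(X_i,\xi_i)$, and need to hold their level at only one null parameter. The composite null hypothesis and the unknown nuisance quantities therefore do not change the constant. In contrast, Proposition~\ref{prop:rootN} with $\Psi=0$ shows that a test valid over $\cW(\beta,R)$ cannot gain a power of $N$ at smoother slopes. Hence $\beta$ has to be specified.
\end{remark}

\section{An Ornstein--Uhlenbeck example}\label{sec:example}

The Gaussian curves simulated by \citet{source} discretize the field with covariance
\[
\E[X_0(x)X_k(v)]=\frac{49}{40}\,e^{-a_0\|k\|}\big(e^{-5|x-v|}-e^{-5(x+v)}\big),
\]
where $a_0>0$ and $\|k\|$ is the Euclidean norm. The spatial factor has a spectral density bounded away from zero. Correlations between linear functionals of two sets of sites thus decay exponentially in the distance between the sets. For Gaussian fields these correlations bound the mixing coefficient \citep{kolmogorov}. Assumption~\ref{as:X} holds with $\kappa=1$ and $c_k=\frac{49}4e^{-a_0\|k\|}$.

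For $\beta=0$ we have $a=2$ and $\gamma=1/2$, so that
\[
\rho_n=2\sqrt R\,\Big(\frac{\log N}{N\Theta}\Big)^{1/4}.
\]
With independent $\mathcal N(0,\sigma^2)$ errors, $\Theta=49/(4\sigma^2)$ for every $a_0$. Spatial dependence of the curves thus changes the boundary only when the errors are correlated too.

\section{Conclusion}\label{sec:conclusion}

Point-impact effects in model \eqref{eq:model} can be tested with chi-square critical values, without any consistency assumption on the selected locations. With a screening rule the test attains the exact minimax boundary. The results are asymptotic. The growing family of scans is designed for the proof, the gain it exploits is logarithmic, and we make no finite-sample claim. For non-Gaussian errors, \eqref{eq:rho} is attained but is not claimed to be optimal. Impacts at the ends of $[0,1]$, and curves observed discretely with noise, are not covered.

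\appendix
\section{Technical Proofs}\label{sec:proofs}

The constant $C$ may change between occurrences. We prove uniform statements along an arbitrary sequence of parameters, passing to subsequences when convenient. By Lemma~\ref{lem:cov}(iii) and Assumption~\ref{as:X}, $\|U_i^{\mu,h}(t)\|_p$ is bounded for each fixed $\mu$ and $p$. Since $\|Y_i\|_8\le C$, the products $U_iY_j$ are bounded in $L^p$ for every $p<8$. We put
\[
\lambda_n=\sqrt{(2/a)\log N},
\]
and note that $|\cG|=N^{1/a+o(1)}\le N$ and $\sqrt N h^{a/2}\asymp\lambda_n$ under \eqref{eq:bw}.

\subsection{Preliminary Lemmas}

We use two standard facts about $\sigma$-fields $\mathcal A,\mathcal A'$ with strong mixing coefficient $\alpha$. Let $\zeta$ be $\mathcal A$-measurable and $\zeta'$ be $\mathcal A'$-measurable. The inequality of \citet{davydov} gives, for $1/p+1/p'<1$,
\begin{equation}\label{eq:dav}
|\Cov(\zeta,\zeta')|\le C\alpha^{1-\frac1p-\frac1{p'}}\|\zeta\|_p\|\zeta'\|_{p'},\qquad
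\E|\E(\zeta\mid\mathcal A')-\E\zeta|\le C\alpha^{1-\frac1p}\|\zeta\|_p .
\end{equation}
Next, if $|\zeta|\le z$, one can construct from $\zeta$, $\mathcal A'$ and an independent uniform variable a copy $\zeta^*$ of $\zeta$ that is independent of $\mathcal A'$ and satisfies $\E|\zeta-\zeta^*|\le4z\alpha$ \citep[Chapter~5]{rio}.

\begin{lemma}\label{lem:sums}
Let Assumption~\ref{as:mix} hold and fix $q\ge0$. Let $Z_i$ be a function of $(X_j,\xi_j)_{|j-i|\le q}$, which may depend on $i$ and $n$. Put $Z(Q)=\sum_{i\in Q}(Z_i-\E Z_i)$.
\begin{itemize}
\item[(i)] For finite $Q$, $\|Z(Q)\|_2\le C|Q|^{1/2}\max_i\|Z_i\|_4$ and $\|Z(Q)\|_4\le C|Q|^{1/2}\max_i\|Z_i\|_7$.
\item[(ii)] Suppose that $\sup_{n,i}\|Z_i\|_p<\infty$ for all $p<8$. Let $\cB$ be a rectangle with all sides $N^{1/d-o(1)}$. Let $\sigma>0$ satisfy $\Var Z(Q)\le(\sigma^2+o(1))|Q|$ for every sequence of cubes $Q\subset\cB$ with $|Q|\to\infty$. If $x_n\to\infty$ and $x_n=O(\sqrt{\log N})$, then
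\[
\Pp\big(|Z(\cB)|>\sigma x_n|\cB|^{1/2}\big)\le e^{-(1-o(1))x_n^2/2}+N^{-1+o(1)} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first bound follows from \eqref{eq:dav}, because $\theta/2>d$. For the second, assume that the $Z_i$ are centered with $\|Z_i\|_7\le1$. Given four indices, let $u$ be the largest distance between the two groups of a partition into two nonempty groups. All four indices lie within $3u$ of the first, so at most $C|Q|(1+u)^{3d}$ quadruples have value at most $u$. By \eqref{eq:dav}, the expectation of the product differs from the product of the two group expectations by at most $C(1+u)^{-3\theta/7}$. Since $3\theta/7>3d$, these differences sum to $O(|Q|)$. The product of the group expectations vanishes unless both groups are pairs, and those terms sum to $O(|Q|^2)$.

(ii) Let $V=|\cB|$, and replace $Z_i$ by $Z_i1\{|Z_i|\le V^{1/4}/\log N\}$. By Markov's inequality with $p$ close to $8$, some term changes with probability at most $N^{-1+o(1)}$. The expectation of the sum changes by $o(1)$. Each term changes by $o(1)$ in $L^4$, so the variance hypothesis is preserved, by (i).

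Cut each side of $\cB$ into intervals of alternating lengths $u=\lfloor V^{1/(4d)}\rfloor$ and $u'=\lfloor u/\log N\rfloor$, the last one possibly incomplete. This gives $O(V/u^d)$ boxes of $2^d$ types. Boxes of one type are at least $u'$ apart, and $|Z(Q)|\le2\sqrt V/\log N$ for every box $Q$. Within each type, apply the coupling successively to replace the box sums by independent copies. The total expected absolute error is at most
\[
C(V/u^d)\sqrt V\,u^d(u')^{-\theta}=O(V^{-1/2}),
\]
since $\theta>8d$. The total error thus exceeds $\sqrt V$ with probability $O(1/V)$.

Boxes other than complete cubes of side $u$ contain $o(V)$ sites in all. The variances therefore sum to at most $(\sigma^2+o(1))V$ for the type containing these cubes, and to $o(V)$ for each other type. Fix a small $\delta>0$. Apply Bernstein's inequality at level $(1-2^d\delta)\sigma x_n\sqrt V$ to the first type and at level $\delta\sigma x_n\sqrt V$ to the others. Its range term is $O(Vx_n/\log N)=o(V)$. The remaining $\delta\sigma x_n\sqrt V$ absorbs the coupling and centering errors. Letting $\delta\to0$ completes the proof.
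\end{proof}

Consider arrays $Z_i(t)$ indexed by $t$ in a subset of $\cG$, and satisfying the hypotheses of (ii) uniformly in $t$. Since $a>1$, a union bound gives, for each $\eps>0$,
\begin{equation}\label{eq:max}
\Pp\Big(\max_t\frac{|Z(\cB';t)|}{\sqrt{N'}}>(1+\eps)\sigma\lambda_n\Big)\to0 .
\end{equation}
By (i), any $\sigma>C\limsup_n\max_{i,t}\|Z_i(t)\|_4$ satisfies the variance hypothesis.

Put
\[
g_*=\frac1{a\sin(\pi\gamma)},\qquad v_*^2=\gamma g_*,\qquad B_*^2=(1-\gamma)g_* .
\]
Given $t_0\in\cT$, write $\rho=\rho_n(t_0)$ and define $h_*\asymp(\log N/N)^{1/a}$ by the first equation below. Substituting \eqref{eq:rho} gives the second:
\begin{equation}\label{eq:balance}
Rh_*^{\beta+1/2}=\rho B_*,\qquad N\Theta(t_0)\rho^2h_*^\kappa v_*^2=\lambda_n^2 .
\end{equation}

\begin{lemma}\label{lem:filter}
Write $|H|_\beta^2=(2\pi)^{-1}\int|z|^{2\beta}|\wt H(z)|^2dz$.
\begin{itemize}
\item[(i)] There are filters $\mu=\delta_0-H(u)\,du$, with $H$ smooth and compactly supported, for which $(g_\mu(0),v_\mu,B_\mu,|H|_\beta)$ is arbitrarily close to $(g_*,v_*,B_*,B_*)$.
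\item[(ii)] For every filter $\mu$, the triple $(g_\mu(0),v_\mu,B_\mu)$ is a limit of such triples for filters $\mu_j$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $\wt H_*(z)=1/(1+|z|^a)$ and $\wt\mu=1-\wt H_*$, beta integrals give
\[
g_\mu(0)=\frac1\pi\int_0^\infty\frac{z^{2\beta}\,dz}{1+z^a}=g_*,\qquad
B_\mu^2=|H_*|_\beta^2=\frac1\pi\int_0^\infty\frac{z^{2\beta}\,dz}{(1+z^a)^2}=B_*^2,
\]
and $v_\mu^2=g_*-B_*^2=v_*^2$. Let $0\le\chi\le1$ be even, smooth, compactly supported and equal to $1$ near $0$. Replace $\wt H_*$ by $\chi(\eps z)\{\chi(z/\eps)+(1-\chi(z/\eps))\wt H_*(z)\}$. The four quantities converge as $\eps\to0$, by dominated convergence. The new $H$ is an even Schwartz function with integral $1$ and all other moments zero.

Now multiply $H$ by $\chi(\eps'\cdot)$, and restore its moments of order less than $m$ by adding a small combination of fixed even test functions. As $\eps'\to0$, the result tends to $H$ in the Schwartz space, and $|\wt\mu(z)|\le C\min(1,|z|^m)$ uniformly. Dominated convergence applies again.

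(ii) Approximate $\mu$ weakly by even measures with finitely many rational masses at rational points, keeping support and total variation bounded. Cancel the moments of order less than $m$ by small rational masses at $0,\dots,m-1$, which solve a Vandermonde system, and symmetrize. The Fourier transforms converge pointwise and are bounded by $C\min(1,|z|^m)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cov} (Local covariances)}

\begin{proof}
Taylor's formula gives $|\int\phi\,d\mu|\le C\min(\sup|\phi|,\sup|\phi^{(m)}|)$, the suprema being over the convex hull of the support of $\mu$. Apply this to $\Gamma_k$, and apply Fourier inversion to $P_k$. Since $m-\kappa\ge\beta+1$,
\begin{equation}\label{eq:G}
\E[U_0(t)X_k(v)]=h^{\kappa/2}\Big\{G_t\Big(\frac{t-v}h\Big)+O(h^{\beta+1})\Big\},
\end{equation}
where
\[
\wt G_t(z)=h^{-1-\kappa}\int e^{\ii zu}\wt P_k(t+hu,z/h)\,\mu(du),
\]
and $G_t((t-v)/h)=0$ for $v\notin[0,1]$. With $z_h=(h^2+z^2)^{1/2}$, the same Taylor bound gives $|\wt G_t(z)|\le C\bar c_k\min(1,z_h^m)z_h^{-1-\kappa}$. Hence
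\[
(1+z_h^{-\beta})\big(|\wt G_t(z)|+|\wt g_\mu(z)|\big)\le C\min(1,|z|^{-1-\kappa}),
\]
uniformly in $k$. For $z\neq0$ we have $\wt G_t(z)\to c_k(t)\wt g_\mu(z)$ uniformly in $t$. By dominated convergence,
\begin{equation}\label{eq:dct}
\sup_t\int|\wt G_t-c_k(t)\wt g_\mu|\,dz\to0,\qquad
\sup_t\int|\wt G_t-c_k(t)\wt g_\mu|^2z_h^{-2\beta}dz\to0 .
\end{equation}
The first limit proves (i). Integrating \eqref{eq:G} over $v=t'+hu$ gives $\E[U_0(t)U_k(t')]=(G_t*\mu)((t-t')/h)+O(h)$. This proves (iii), because $\|G_t\|_{L^2}\le C$.

For (ii), extend $\Psi$ to $\R$ as in the definition of $\cW(\beta,R)$. For $G\in L^2(\R)$, Plancherel's identity and the Cauchy--Schwarz inequality give
\[
\Big|\int_\R\Psi(v)G\Big(\frac{t-v}h\Big)dv\Big|\le Rh^{\beta+1/2}\Big(\frac1{2\pi}\int|\wt G|^2z_h^{-2\beta}dz\Big)^{1/2}.
\]
Set $F(t)=h^{-\beta-1/2}\int_\R\Psi(v)g_\mu((t-v)/h)\,dv$. The expansion follows from \eqref{eq:G} and \eqref{eq:dct}, and $|F|\le RB_\mu$.

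We have $\wt F(\omega)=h^{1/2-\beta}\wt\Psi(\omega)\wt g_\mu(h\omega)$ and $(1+|z|)|\wt g_\mu(z)|\le C|z|^\beta$. Thus $\|F\|_{L^2}^2\le Ch$ and $\|F'\|_{L^2}^2\le C/h$, so
\[
\sum_{t\in y\Z}F(t)^2\le y^{-1}\|F\|_{L^2}^2+2\|F\|_{L^2}\|F'\|_{L^2}\le C(1+h/y).
\]
A polynomial has a smooth compactly supported extension, for which $|F|\le Ch^{1/2}\int|\wt\Psi||\omega|^\beta d\omega\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:screen} (Screening)}

\begin{proof}
\emph{Step 1: reduction.} Label the impacts so that $\ell=1$ maximizes $|\eta_\ell|/\rho_n(\tau_\ell)$. Then $|\eta_1|\asymp\max_\ell|\eta_\ell|$ and $|\eta_1|\ge h^{\beta+1/2}/C$. Put $\Delta_n=\sqrt Nh^{\kappa/2}|\eta_1|$. Along a subsequence, $A$ is constant, $\tau_1\to t_0$, $\Psi\to\Psi_\infty$ weakly in $L^2$, $r\to r_\infty$ uniformly, and either $\Delta_n/\lambda_n\to\infty$ or $\Delta_n\asymp\lambda_n$. Let $t_n$ be a grid point nearest to $\tau_1$.

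For a fixed filter $\mu$, a fixed lag $k$ and $x\in\{b,h\}$, Lemma~\ref{lem:cov} gives, uniformly in $t$,
\begin{equation}\label{eq:mean}
\frac{\E[U_i^{\mu,x}(t)Y_{i+k}]}{x^{\kappa/2}}=c_k(t)\Big\{\sum_\ell\eta_\ell\, g_\mu\Big(\frac{t-\tau_\ell}x\Big)+x^{\beta+1/2}F(t)\Big\}+o(|\eta_1|).
\end{equation}
At $t=t_n$ the sum over $\ell$ is $\eta_1(g_\mu(0)+o(1))$, since $|t_n-\tau_1|\le b/L$ and $\delta_n/h\to\infty$. Taking $\mu=\nu$, $k=0$ and $x=b=o(h)$, we get
\[
|K(t_n)|\ge C^{-1}\sqrt M\,b^{\kappa/2}h^{\beta+1/2}\asymp L^{-1}(\log N)^{\gamma/2}.
\]
It is therefore enough to show that $\Pp(t_n\in\cC)\to1$.

From now on, write $U=U^{\mu,h}$ and $\bar S_k(t)=\sqrt{N'}\,\E[U_i(t)Y_{i+k}]$. Use \eqref{eq:mean}, the decay of $g_\mu$ and the bound on $\sum F(t)^2$. For each $\eps>0$ they give
\begin{equation}\label{eq:count}
\#\{t\in\cG:|\bar S_k(t)|>\eps\Delta_n\}=O(hL/b)=O\big(L(\log N)^{1/a}\big)=o(\log N).
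\end{equation}
Suppose that $\Delta_n/\lambda_n\to\infty$. By \eqref{eq:max}, the raw scan equals $\bar S_0(t)+o_p(\Delta_n)$ uniformly on $\cG$, with $\mu=\nu$. Also $|\bar S_0(t_n)|\asymp\Delta_n$. By \eqref{eq:count}, $t_n$ is kept with probability tending to one. We may therefore assume that $\Delta_n\asymp\lambda_n$. In particular $\eta\to0$.

\emph{Step 2: choice of the filter.} Along a further subsequence, $h_*/h\to x_0\in(0,\infty)$. Since $c>1$ and $g_*=v_*^2+B_*^2$, we have $(cg_*-B_*^2)/v_*^2>c$. Lemma~\ref{lem:filter}(i) thus gives a filter $\mu'$ with
\[
\frac{c\,g_{\mu'}(0)-B_*B_{\mu'}}{v_*v_{\mu'}}>c .
\]
Dilating $\mu'$ by $x_0$ multiplies $g_{\mu'}(0)$, $v_{\mu'}$ and $B_{\mu'}$ by $x_0^\kappa$, $x_0^{\kappa/2}$ and $x_0^{\kappa+\beta+1/2}$. Recall that $|\eta_1|\ge(c-o(1))\rho$. By \eqref{eq:balance} and Lemma~\ref{lem:filter}(ii), some fixed $\mu=\mu_j$ satisfies
\begin{equation}\label{eq:snr}
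\liminf_n\frac{\sqrt{N\Theta(t_0)}\,h^{\kappa/2}\{|\eta_1|g_\mu(0)-Rh^{\beta+1/2}B_\mu\}}{v_\mu\lambda_n}>c .
\end{equation}

\emph{Step 3: an oracle scan.} In this step, integrals are averages over $[-\pi,\pi]^d$, and $f_X=f_X(t_0,\cdot)$. Let $w=(w_k)_{|k|\le q}$ minimize $\Var(\sum_kw_k\xi_k)=\int|\wt w|^2f_\xi$ subject to $w_0=1$, where $\wt w(y)=\sum_kw_ke^{-\ii k\cdot y}$. Without the restriction $|k|\le q$, the minimizer is $f_\xi^{-1}/\int f_\xi^{-1}$. As $f_\xi$ is bounded above and below, $\wt w$ converges to it in $L^2$ when $q\to\infty$. With $\sigma^2=v_\mu^2\int|\wt w|^2f_Xf_\xi$, it follows that
\[
\frac{v_\mu}{\sigma}\sum_kw_kc_k(t_0)=\frac{\int\wt wf_X}{(\int|\wt w|^2f_Xf_\xi)^{1/2}}\to\sqrt{\Theta(t_0)}\qquad(q\to\infty).
\]
By \eqref{eq:mean} and \eqref{eq:snr}, we can fix $q$ such that $\sigma>0$ and $|\sum_kw_k\bar S_k(t_n)|\ge c\sigma\lambda_n$ for large $n$. Define
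\[
S_k^0(t)=\bar S_k(t)+\frac1{\sqrt{N'}}\sum_{i\in\cB'}U_i(t)\xi_{i+k},\qquad S^0(t)=\sum_kw_kS^0_k(t).
\]

Let $t$ range over the grid points of the cell containing $t_n$. This cell shrinks to $t_0$. Put $\xi_i^w=\sum_kw_k\xi_{i+k}$. By Assumption~\ref{as:hom}, the centered field $U_i(t)\xi_i^w$ has covariances $\E[U_0(t)U_k(t)]\,\E[\xi_0^w\xi_k^w]$. The first factor is bounded and tends to $v_\mu^2c_k(t_0)$, and the second is summable. The variance hypothesis of Lemma~\ref{lem:sums}(ii) therefore holds with our $\sigma$, uniformly on the cell.

Put $\eps=(c-1)/6$. The random part of $S^0(t_n)$ is $O_p(1)$. Together with \eqref{eq:max} and \eqref{eq:count}, this shows that with probability tending to one,
\begin{equation}\label{eq:gap}
|S^0(t_n)|\ge(1+5\eps)\sigma\lambda_n,\qquad |S^0(t)|\le(1+2\eps)\sigma\lambda_n,
\end{equation}
the second inequality holding at all but $o(\log N)$ grid points of the cell.

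\emph{Step 4: the feasible scan.} Fix $J$. By Lemma~\ref{lem:sums}(i), the coefficients of $\wh\Psi_J$ and $\wh r_J$ converge in probability to those of deterministic functions $\psi_J$ and $r_J$. The polynomial $\psi_J$ minimizes $\E\langle\Psi_\infty-\psi,X_0\rangle^2+\|\psi\|_{L^2}^2/J$ in degree at most $J$, and $r_J$ averages $r_\infty$ over each cube. Put
\[
e_i=Y_i-\xi_i-\langle\psi_J,X_i\rangle-r_J(s_i).
\]
Weak convergence gives $\E\langle\Psi-\Psi_\infty,X_0\rangle^2\to0$. Also, polynomials are dense in $L^2$ and $r_\infty$ is continuous. With the moment condition of Assumption~\ref{as:X}, we get $\limsup_n\max_i\|e_i\|_8<\eps_J$ for some $\eps_J\to0$. In the rest of the proof, $C$ does not depend on $J$.

By the last assertion of Lemma~\ref{lem:cov}(ii), $(N')^{-1/2}\sum_iU_i(t)e_{i+k}$ has mean $\bar S_k(t)+o(\lambda_n)$. By \eqref{eq:max}, its deviation from the mean is at most $C\eps_J\lambda_n$ on $\cG$, with probability tending to one. The difference $\wh\xi_i-\xi_i-e_i$ is a combination, with $o_p(1)$ coefficients, of finitely many variables $\int u^pX_i(u)\,du$ and indicators of cubes. The scan of each of these against $U_i(t)$ is $O_p(\lambda_n)$ uniformly on $\cG$, by the same two results. Hence, with probability tending to one,
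\[
\max_{t\in\cG,\,|k|\le q}\Big|\frac1{\sqrt{N'}}\sum_{i\in\cB'}U_i(t)\wh\xi_{i+k}-S_k^0(t)\Big|\le C\eps_J\lambda_n,\qquad
\max_{t\in\cG,\,|k|\le q}|S_k^0(t)|\le C\lambda_n .
\]
By Lemma~\ref{lem:sums}(i), the empirical second moment matrix of $(\wh\xi_{i+k})_{|k|\le q}$ is within $C\eps_J+o_p(1)$ of the covariance matrix of $(\xi_k)_{|k|\le q}$. The latter is positive definite. So for large $J$ we have $\max_k|\wh w_k-w_k|\le C\eps_J$ with probability tending to one.

We can thus fix $J$ so that the scan \eqref{eq:scan} with indices $(j,J,q)$ satisfies $\max_\cG|S-S^0|\le\eps\sigma\lambda_n$ with probability tending to one. This scan is used for all large $n$, because $L\to\infty$. By \eqref{eq:gap}, only $o(\log N)$ points of the cell can rank above $t_n$, so $t_n$ is kept.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:clt} and Corollary~\ref{cor:level}}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
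\emph{Step 1: conditional moments.} This step does not use $H_0$. Put $\zeta_j(t)=K_j(t)-K(t)$. Lemma~\ref{lem:sums}(i) gives $\|\zeta_j(t)\|_4\le C$. The mixing coefficient between $\cB_j$ and the union of the preceding blocks is at most $\alpha_n=CNn_0^{-\theta}=O(N^{-7})$.

For $j\ge1$, let $\zeta_j=(\zeta_j(\wh\tau_\ell))_{\ell\le\wh A}$. Let $\Sigma_j$ be the matrix obtained by evaluating the deterministic function $\E[\zeta_j(t)\zeta_j(t')]$ at the selected points. It is $\cF_0$-measurable. Apply the second inequality of \eqref{eq:dav} to $\zeta_j(t)$, $\zeta_j(t)\zeta_j(t')$ and $|\zeta_j(t)|^3$, and sum over $t,t'\in\cG$. Since the selected points are $\cF_0$-measurable, we obtain
\begin{align}
\E\|\E(\zeta_j\mid\cF_{j-1})\|+\E\|\E(\zeta_j\zeta_j^\top\mid\cF_{j-1})-\Sigma_j\|&\le CN\alpha_n^{3/4}+CN^2\alpha_n^{1/2}\le C/N,\label{eq:cond}\\
\E\|\zeta_j\|^3&\le C+CN\alpha_n^{1/4}\le C.\label{eq:third}
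\end{align}

\emph{Step 2: nondegeneracy.} Let $t_1,\dots,t_{A'}$ be deterministic points at mutual distances at least $Lb$. Condition on $\mathcal X$, then use Assumption~\ref{as:err} and Lemma~\ref{lem:cov}(iii). For large $n$, uniformly in the points,
\[
\Var\Big(\sum_\ell x_\ell K_j(t_\ell)\Big)\ge\sigma_0^2\,\E\Big(\sum_\ell x_\ell U_0^{\nu,b}(t_\ell)\Big)^2\ge\|x\|^2/C .
\]
The eigenvalues of $\Omega=L^{-1}\sum_{j=1}^L\Sigma_j$ thus lie in $[1/C,C]$.

\emph{Step 3: normal limit.} Fix $x\in\R^{A'}$ and, on $E_n$, put $y=(L\Omega)^{-1/2}x$. This vector is $\cF_0$-measurable, and $\|y\|\le C/\sqrt L$. Taylor's formula, \eqref{eq:cond} and \eqref{eq:third} give
\[
\E\Big[1_{E_n}\big|\E(e^{\ii y^\top\zeta_j}\mid\cF_{j-1})-e^{-y^\top\Sigma_jy/2}\big|\Big]\le CL^{-3/2}+C/N .
\]
The same quantity bounds the difference between consecutive terms of
\[
\E\Big[1_{E_n}\exp\Big(\ii\sum_{j\le l}y^\top\zeta_j-\frac12\sum_{j>l}y^\top\Sigma_jy\Big)\Big],\qquad l=0,\dots,L .
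\]
The term with $l=0$ is $\Pp(E_n)e^{-\|x\|^2/2}$. Hence $(L\Omega)^{-1/2}\sum_j\zeta_j$ converges to $\mathcal N_{A'}(0,I)$ conditionally on $E_n$.

\emph{Step 4: studentization and centering.} The martingale differences $\zeta_j\zeta_j^\top-\E(\zeta_j\zeta_j^\top\mid\cF_{j-1})$ are bounded in $L^{3/2}$. Real martingale differences $d_j$ satisfy $\E|\sum d_j|^{3/2}\le2\sum\E|d_j|^{3/2}$ \citep{bahr}, so their average tends to zero. By Step 3, $\bar\zeta=L^{-1}\sum_j\zeta_j=o_p(1)$ on $E_n$. With \eqref{eq:cond}, we get on $E_n$
\[
\wh\Omega_n=\frac1L\sum_j\zeta_j\zeta_j^\top-\bar\zeta\bar\zeta^\top=\Omega+o_p(1).
\]
Finally, under $H_0$, Lemma~\ref{lem:cov}(ii) gives $\sqrt L\sup_t|K(t)|\le C\sqrt{LMb^a}=O(L^{-1/2})$. Slutsky's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:level}]
Along a subsequence, $\Pp(\wh A=A')$ converges for every $A'\le\bar A$. If the limit is positive, Theorem~\ref{thm:clt} shows that the rejection probability given $\wh A=A'$ tends to $\alpha$. Sum over $A'$.
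\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp} (Exact detection boundary)}

\begin{proof}[Proof of (i)]
The set $\cC$ depends only on the data in $\cB_*$, and $|\cC|\le(\log N)^2$ for large $n$. By mixing and Lemma~\ref{lem:sums}(ii),
\begin{align*}
\Pp\Big(\max_{t\in\cC}|\zeta_0(t)|>\log\log N\Big)
&\le\sum_{t\in\cG}\big\{\Pp(t\in\cC)\,\Pp(|\zeta_0(t)|>\log\log N)+\alpha_n\big\}\\
&\le(\log N)^2\big\{e^{-(\log\log N)^2/C}+N^{-1+o(1)}\big\}+N\alpha_n\to0 .
\end{align*}
By Lemma~\ref{lem:screen}, $|K(\wh\tau_1)|\ge(\log N)^{\gamma/3}-2\log\log N$ with probability tending to one. By \eqref{eq:third}, $(\wh K_n)_1=K(\wh\tau_1)+O_p(1)$ and $(\wh\Omega_n)_{11}=O_p(1)$. The Cauchy--Schwarz inequality gives $D_n\ge L(\wh K_n)_1^2/(\wh\Omega_n)_{11}$, which tends to infinity in probability.
\end{proof}

\begin{proof}[Proof of (ii)]
\emph{Step 1: a more informative experiment.} Let $\varpi_k$ be the Fourier coefficients of $1/f_\xi$. They are absolutely summable by Wiener's lemma, and $\Theta(t)=\sum_k\varpi_kc_k(t)$. Let $\Pi=(\varpi_{j-i})_{i,j\in\cI_n}$, and let $\Sigma$ be the covariance matrix of the errors on $\cI_n$. Parseval's identity and the Cauchy--Schwarz inequality give $(x^\top y)^2\le(x^\top\Pi x)(y^\top\Sigma y)$. Taking $y=\Sigma^{-1}x$ yields $\Sigma^{-1}\le\Pi$, that is, $\Sigma\ge\Pi^{-1}$.

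The data can therefore be generated by adding independent noise to data with errors $\mathcal N(0,\Pi^{-1})$. It suffices to prove the claim for randomized tests in the model with these errors.

\emph{Step 2: the alternatives.} Let $t_0$ minimize $\Theta$ on $\cT$. Put $\eta=c\rho_n(t_0)$ and, in this proof, $h=h_*$. By Lemma~\ref{lem:filter}(i), choose $\mu=\delta_0-H(u)\,du$ with $c|H|_\beta<B_*$ and $cv_\mu<v_*$. Let $\Pp_t$ have the trend $r$, one impact $\eta$ at $t$, and the slope
\[
\Psi_t=-\frac\eta h\,H\Big(\frac{\cdot-t}h\Big).
\]
By \eqref{eq:balance}, the squared Sobolev norm of $\Psi_t$ is
\[
\frac{\eta^2}{2\pi h^{2\beta+1}}\int(h^2+z^2)^\beta|\wt H(z)|^2dz\to\frac{c^2R^2|H|_\beta^2}{B_*^2}<R^2 .
\]
Also $\eta\ge c\rho_n(t)$. These parameters therefore lie in $\cH_{1,n}(c)$ for all $t\in\cT$ and large $n$. Under $\Pp_t$, the conditional mean of $Y_i-r(s_i)$ is $\eta h^{\kappa/2}U_i(t)$, where $U=U^{\mu,h}$.

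\emph{Step 3: inner products of the signals.} Put
\[
\Xi(t,t')=\eta^2h^\kappa\sum_{i,j\in\cI_n}\varpi_{j-i}U_i(t)U_j(t').
\]
By \eqref{eq:balance}, $N\eta^2h^\kappa=c^2\lambda_n^2/(\Theta(t_0)v_*^2)$. The sets $\{i,i+k\}$ and $\{j,j+k\}$ are at distance $\min(|i-j|,|i-j+k|,|i-j-k|)$. So \eqref{eq:dav} gives $\Var\sum_iU_i(t)U_{i+k}(t')\le CN$, uniformly in $k$. Minkowski's inequality and Lemma~\ref{lem:cov}(iii) now give, uniformly in $t,t'$,
\begin{equation}\label{eq:Xi}
\Var\Xi(t,t')\le\frac{C\lambda_n^4}N,\qquad\int_\cT\E\,\Xi(t,t')^2\,dt'\le C\lambda_n^4h,
\end{equation}
and
\[
\E\,\Xi(t,t)=\lambda_n^2\Big\{\frac{c^2v_\mu^2\,\Theta(t)}{v_*^2\,\Theta(t_0)}+o(1)\Big\}.
\]
Hence there are $\delta>0$ and a fixed interval $I\subset\cT$ of positive length on which $\E\,\Xi(t,t)\le(1-2\delta)\lambda_n^2$ for large $n$.

\emph{Step 4: truncated second moment.} Let $\mathcal L_t=d\Pp_t/d\Pp_0$. Put $T_n=e^{(1-\delta)\lambda_n^2/2}=N^{(1-\delta)/a}$ and $\mathcal L_t'=\mathcal L_t1\{\mathcal L_t\le T_n\}$. Under $\Pp_t$ and given the curves, $\log\mathcal L_t$ is normal with mean $\Xi(t,t)/2$ and variance $\Xi(t,t)$. By Step 3,
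\[
\E_0\mathcal L_t'=\Pp_t(\mathcal L_t\le T_n)\to1\qquad\text{uniformly on }I .
\]
Moreover $\E_0(\mathcal L_t'\mathcal L_{t'}'\mid\mathcal X)\le\min(e^{\Xi(t,t')},T_n)$. Let $\bar{\mathcal L}$ and $\bar{\mathcal L}'$ be the averages of $\mathcal L_t$ and $\mathcal L'_t$ over $t\in I$. Split according to whether $\Xi(t,t')\le1/\log N$, and use Markov's inequality with \eqref{eq:Xi}. This gives
\[
\E_0(\bar{\mathcal L}')^2\le e^{1/\log N}+CT_nh(\log N)^4\to1 .
\]
Thus $\bar{\mathcal L}'\to1$ in $L^2(\Pp_0)$. Since $\E_0|\bar{\mathcal L}-\bar{\mathcal L}'|\to0$, also $\E_0|\bar{\mathcal L}-1|\to0$. Finally,
\[
\inf_{t\in I}\E_t\phi_n\le\E_0(\phi_n\bar{\mathcal L})\le\E_0\phi_n+o(1).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:adapt}}

\begin{proof}
Lemma~\ref{lem:cov}(iii) gives $\E\wh V(x)\sim c_0(t^\circ)v_\nu^2x^\kappa$ as $x\to0$, and Lemma~\ref{lem:sums}(i) gives $\Var\wh V(x)\le Cx^{2\kappa}/N$. With probability $1-O(\log N/N)$, we therefore have $x^\kappa/C\le\wh V(x)\le Cx^\kappa$ for all $x$ considered in \eqref{eq:bwhat}. On this event, $(\wh b,\wh h)$ equals one of a bounded number of deterministic sequences satisfying \eqref{eq:bw}.

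The event that it equals a given one belongs to $\cF_0$. On that event, the rule agrees with an admissible rule for those deterministic bandwidths, and with a screening rule if screening is used. For the level, intersect these events with $\{\wh A=A'\}$ and argue as in Corollary~\ref{cor:level}. For the power, apply Theorem~\ref{thm:sharp}(i) to each sequence and take a union bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rootN}}

\begin{proof}
Take $\mu=\delta_0-H(u)\,du$ from Lemma~\ref{lem:filter}(i) and $b=N^{-1/a}$. Consider the null model with trend $r$ and slope $\Psi+\eta_nb^{-1}H((\cdot-\tau)/b)$. The added term has Sobolev norm $O(|\eta_n|N^{\gamma/2})=o(1)$, so this model lies in $\cH_0$ for large $n$. Its conditional means differ from those of the alternative by $\eta_nb^{\kappa/2}U_i^{\mu,b}(\tau)$. The error covariance is at least $\sigma_0^2I$. The Kullback--Leibler divergence between the two laws is thus at most $CN\eta_n^2b^\kappa=C\eta_n^2N^\gamma\to0$. Pinsker's inequality gives the result.
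\end{proof}

\end{document}
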